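\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sech}{sech}

\title{About the entropy and the magnetization of the
Sherrington-Kirkpatrick model below the Almeida-Thouless line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

In this note we compare the thermodynamic functions of the
Sherrington-Kirkpatrick model \cite{sk}, in a uniform field $h\ge0$, with
their replica symmetric approximations. We prove that, at every positive
temperature below the Almeida-Thouless line \cite{at}, the true entropy, the
true internal energy and, if $h>0$, the true magnetization are strictly larger
than the replica symmetric ones. Hence the error of the replica symmetric free
energy, which Toninelli \cite{ton} showed to be positive in this region,
decreases strictly there with the temperature and with the field. We also find
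that the function $K$ introduced in \cite{ton} locates the Edwards-Anderson
parameter and bounds the missing entropy from below. The main tool is a single
crossing property of the distribution of the local field. For $h>0$ we also
use Lopatto's recent theorem \cite{lop2} that the Parisi measure has connected
support.

Let $T=1/\beta$, let the $J_{ij}$ be independent standard Gaussian variables,
and let
$$
F(\beta,h)=-\lim_{N\to\infty}\frac1{\beta N}\,\E\ln\sum_{\sigma\in\{\pm1\}^N}
\exp\Big(\frac{\beta}{\sqrt N}\sum_{i<j}J_{ij}\sigma_i\sigma_j
+\beta h\sum_i\sigma_i\Big).
$$
With $d\mu$ the standard Gaussian measure, the replica symmetric approximation
is $\bar F=-\bar\alpha/\beta$, where
\begin{equation}\label{rs}
\bar\alpha(\beta,h)=\min_{0\le q\le1}\Big\{\ln2+\frac{\beta^2}4(1-q)^2
+\int d\mu(z)\ln\cosh(\beta\sqrt q\,z+\beta h)\Big\}.
\end{equation}
The only minimizer is the largest solution $\bar q$ of
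$q=\int d\mu(z)\tanh^2(\beta\sqrt q\,z+\beta h)$. The region below the
Almeida-Thouless line is
\begin{equation}\label{below}
\beta^2\int d\mu(z)\sech^4(\beta\sqrt{\bar q}\,z+\beta h)>1 .
\end{equation}
The magnetization, entropy and internal energy per site are
$$
M=-\partial_hF,\qquad S=-\partial_TF,\qquad U=F+TS,
$$
and $\bar M,\bar S,\bar U$ are obtained in the same way from $\bar F$.

We write the Parisi solution in the variables $L=\beta^2$, $B=\beta h$ and
$t=\beta^2q$. A functional order parameter $x$ is the distribution function of
a probability measure $\nu$ on $[0,L]$. With primes on $f$ denoting derivatives
in $y$, put
$$
\partial_tf+\tfrac12\big(f''+x(t)f'^2\big)=0,\qquad f(L,y)=\ln\cosh y,
$$
$$
\bar\alpha(\beta,h;x)=\ln2+f(0,B)-\frac1{2L}\int_0^Lt\,x(t)\,dt .
$$
Then $-\beta F=\bar\alpha_P\equiv\min_x\bar\alpha(\beta,h;x)$
\cite{guerra,tal}. The minimizer, called the Parisi measure, is unique
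\cite{ac}. We denote by $t_0$ and $t_1$ the smallest and largest points of its
support, so that $q_{EA}=t_1/L$ is the Edwards-Anderson parameter. Minimizing
over Dirac masses only gives (\ref{rs}), with the mass at $\bar t=L\bar q$.

Toninelli considered the order parameter $x_{m,q}$ equal to $0$ before
$\bar t$, to $m$ between $\bar t$ and $Lq$, and to $1$ afterwards, together with
$$
K(q)=\partial_m\bar\alpha(\beta,h;x_{m,q})\big|_{m=1},\qquad \bar q\le q\le1 .
$$
This is an explicit Gaussian integral. He found that $K(\bar q)=K'(\bar q)=0$
and that (\ref{below}) is the condition $K''(\bar q)>0$, whence $F>\bar F$.
After the partial converse of \cite{jt}, Lopatto \cite{lop1} proved that
$F=\bar F$ whenever (\ref{below}) fails. The structure of the Parisi measure is
now known as well \cite{lop0,lop2}, and low temperature estimates at $h=0$ are
given in \cite{hbchen}. These results do not compare the derivatives of $F$ and
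$\bar F$ at a given point below the line. It has been known since \cite{sk} that
$\bar S$ is too small at very low temperature, where it is negative, and series
expansions and numerical solutions are available at $h=0$ \cite{cr}. We know of
no earlier comparison that covers the whole spin glass phase.

Our result is the following. \emph{Let $0<\beta<\infty$ and $h\ge0$ satisfy
\textup{(\ref{below})}. Then}
\begin{equation}\label{main}
S>\bar S,\qquad U>\bar U,\qquad\text{\emph{and, if $h>0$,}}\quad M>\bar M .
\end{equation}
\emph{The overlap $q_{12}=N^{-1}\sum_i\sigma^1_i\sigma^2_i$ of two replicas
satisfies}
\begin{equation}\label{overlap}
\lim_{N\to\infty}\E\langle q_{12}^2\rangle>\bar q^{\,2}.
\end{equation}
\emph{In $(\bar q,1)$ the function $K''$ has exactly one zero $q_*$, the
function $K'$ has exactly one zero $q^*$, and}
\begin{equation}\label{locate}
q_*<q_{EA}<q^*,\qquad S-\bar S>K(q_{EA})>K(q_*)>0 .
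\end{equation}

Thus $q_{EA}$ lies between the inflection point and the maximum point of
Toninelli's function. By (\ref{main}) and \cite{lop1}, the difference
$F-\bar F$ is nonincreasing in $T$ and in $h\ge0$, strictly so below the line.
Its supremum is therefore its limit at $h=0$, $T\to0$. There $\bar F$ tends to
$-\sqrt{2/\pi}$ and $F$ tends to the ground state energy $e_0$, so that
$$
0\le F(\beta,h)-\bar F(\beta,h)<e_0+\sqrt{2/\pi}
\qquad\text{for all }\beta,h,
$$
and the constant is optimal. The numerical value $e_0\approx-0.7632$ \cite{cr}
makes it about $0.035$.

\medskip
We begin the proof by recalling what we need about the Parisi solution. The
facts in this paragraph come from \cite{ac,ac2,chen,jt} and are collected in
\cite[Lemmas 2.1, 2.2 and 3.1]{lop2}. For every $x$, the function $f(t,\cdot)$
is even and smooth, with bounded derivatives that depend continuously on
$x\in L^1$. It satisfies $f'(t,\pm\infty)=\pm1$, $0<f''\le1-f'^2$, and
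$f'''\le0$ for $y\ge0$. The local field is the diffusion
$$
dX_t=x(t)f'(t,X_t)\,dt+dW_t,\qquad X_0=B,
$$
where $W$ is a Brownian motion. Along it,
\begin{equation}\label{ito}
df'=f''\,dW,\qquad df''=-xf''^2\,dt+f'''\,dW .
\end{equation}
So $Q(t)=\E f'(t,X_t)^2$ has the continuous derivative
$Q'(t)=\E f''(t,X_t)^2$. The first variation of $f$ with respect to $x$ is
\begin{equation}\label{var}
\delta f(s,y)=\frac12\int_s^L\delta x(t)\,
\E\big[f'(t,X_t)^2\,\big|\,X_s=y\big]\,dt .
\end{equation}
For the Parisi measure one has $t_1<L$, and $t_0>0$ if $h>0$. On its support,
\begin{equation}\label{opt}
Q(t)=\frac tL,\qquad Q'(t)\le\frac1L,\qquad
\int_t^{t_1}\Big(Q(s)-\frac sL\Big)ds=0 .
\end{equation}

From now on $x,\nu,f,X,Q$ refer to the Parisi measure unless we say otherwise,
and $\bar X,\bar Q$ refer to the Dirac mass at $\bar t$. By (\ref{var}),
\begin{equation}\label{K}
K(q)=\frac12\int_{\bar t}^{Lq}\Big(\bar Q(t)-\frac tL\Big)dt .
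\end{equation}

As a function of $(\beta,B)$, $\bar\alpha_P$ is convex. It has the partial
derivative $\partial_\beta\bar\alpha_P=\frac\beta2(1-\omega)$, where
$\omega=L^{-2}\int t^2d\nu=\lim_N\E\langle q_{12}^2\rangle$ \cite{tal2,pan}.
As a function of $B$, it is touched from above by the smooth function obtained
by freezing $x$, so $\partial_B\bar\alpha_P=f'(0,B)$. Hence $\bar\alpha_P$ is
$C^1$, and
\begin{equation}\label{thermo}
M=f'(0,B),\qquad S=\bar\alpha_P-BM-\frac L2(1-\omega).
\end{equation}
Since the minimizer in (\ref{rs}) is unique, $\bar\alpha$ is also $C^1$ and
obeys the same formulas, with $\bar q^{\,2}$ in place of $\omega$.

We need two more properties, both valid for every $x$. The first is the usual
comparison of reflected diffusions. For an odd Lipschitz drift, $|X_t|$
increases stochastically with the modulus of the starting point and with the
drift on $(0,\infty)$. The second is that
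\begin{equation}\label{shape}
\frac{f'(t,y)}{\tanh y}\quad
\text{is nondecreasing in $y>0$ and lies in $(0,1]$.}
\end{equation}
It is enough to check the monotonicity and the upper bound for a step function
$x$ with values in $(0,1)$. In that case
$f(t,y)=\E\ln\sum_\gamma v_\gamma\cosh(y+z_\gamma)$, where the $v_\gamma$ are
the weights of a Ruelle cascade and $(z_\gamma)$ is an independent centered
Gaussian family \cite[Chapter 2]{panbook}. The sum is a multiple of
$\cosh(y+\xi)$, where
$e^{2\xi}=\sum v_\gamma e^{z_\gamma}/\sum v_\gamma e^{-z_\gamma}$, and $\xi$ has
a symmetric law. Therefore
$$
\frac{f'(t,y)}{\tanh y}=\frac{\E\tanh(y+\xi)}{\tanh y}
=\E\,\frac{\cosh2y+1}{\cosh2y+\cosh2\xi},
$$
which gives (\ref{shape}).

Put $G=\bar\alpha-\bar\alpha_P\ge0$. We prove (\ref{main})--(\ref{locate}) at
every point where $G>0$. By \cite{ton} this includes (\ref{below}). At such a
point $\nu$ is not a Dirac mass, so $t_0<t_1$. Let
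$$
Y_t=B+W_t,\qquad \psi(t)=\E\tanh^2Y_t,\qquad
u(t)=\E\big[\tanh Y_t\sech^2Y_t\big]\ge0 .
$$
Gaussian integration by parts gives
\begin{equation}\label{lg}
\psi(t)-t\psi'(t)=\E g(Y_t)+Bu(t),\qquad
g(y)=\tanh y\,(\tanh y-y\sech^2y).
\end{equation}
The function $g$ is even, vanishes at $0$ and increases with $|y|$. So
$\psi(t)/t$ is strictly decreasing, which is the lemma of Lata\l a and Guerra
\cite[Proposition 1.3.8]{talbook}.

Note that $\bar t>0$. This is clear if $h>0$. If $h=0$, then
$t_1/L=Q(t_1)<t_1$, so $\psi'(0)=1>1/L$, which again gives $\bar t>0$. Now
(\ref{shape}) gives $t_0/L=Q(t_0)\le\psi(t_0)$. Since the drift of $X$ points
away from the origin, $t_1/L=\E\tanh^2X_{t_1}\ge\psi(t_1)$. As
$\psi(\bar t)=\bar t/L$, we conclude that
$$
t_0\le\bar t\le t_1 .
$$

Next we express the thermodynamic functions through the local field at time
$t_1$. For $t\ge t_1$ we have $x=1$ and $f=\ln\cosh y+(L-t)/2$. By (\ref{ito})
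and an integration by parts, for $t\le t_1$,
\begin{equation}\label{curv}
\E f''(t,X_t)=1-Q(t_1)+\int_t^{t_1}xQ'\,ds
=1-x(t)Q(t)-\int_{(t,t_1]}Q\,d\nu .
\end{equation}
The processes $X_tf'(t,X_t)$ and $f(t,X_t)$ have drifts $xf'^2+f''$ and
$xf'^2/2$. Define
$$
\chi(y)=y\tanh y,\qquad \eta(y)=\ln(2\cosh y)-y\tanh y .
$$
Using (\ref{curv}) and the fact that $Q(t)=t/L$ on the support of $\nu$, we get
$$
\E\chi(X_{t_1})=BM+t_1-L\omega,\qquad
\E\ln\cosh X_{t_1}=f(0,B)-\frac{L-t_1}2+\frac12\int_0^{t_1}xQ\,dt .
$$
Together with (\ref{thermo}), these give
$$
S=\E\eta(X_{t_1})-\frac{(L-t_1)^2}{4L}
-\frac12\int_0^{t_1}x(t)\Big(Q(t)-\frac tL\Big)dt .
$$
The same computation applies to the Dirac mass at $\bar t$, at the same time
$t_1$. The last term vanishes for the Parisi measure, by (\ref{opt}) and
Fubini's theorem. For the Dirac mass it is $-K(q_{EA})$, by (\ref{K}).

Write $\Delta\phi=\E\phi(X_{t_1})-\E\phi(\bar X_{t_1})$. Subtracting the two
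sets of identities, and using (\ref{thermo}) for the second equality in
(\ref{dchi}), we obtain
\begin{align}
S-\bar S&=\Delta\eta+K(q_{EA}),\label{dS}\\
-\Delta\chi&=L(\omega-\bar q^{\,2})-B(M-\bar M)
=2G+2(S-\bar S)+B(M-\bar M).\label{dchi}
\end{align}

\medskip
For distribution functions $P,\tilde P$ on $(0,\infty)$, write
$P\succ\tilde P$ if there are no $y_1<y_2$ with $P(y_1)<\tilde P(y_1)$ and
$P(y_2)>\tilde P(y_2)$. In other words, $P-\tilde P$ changes sign at most once,
and then from $+$ to $-$. It is sufficient to establish the following three
facts at every point where $G>0$.
\begin{itemize}
\item[(A)] If $h>0$, then $M>\bar M$.
\item[(B)] $\bar Q'$ is strictly decreasing on $[\bar t,L]$.
\item[(C)] The distribution functions $P$ of $|X_{t_1}|$ and $\bar P$ of
$|\bar X_{t_1}|$ satisfy $P\succ\bar P$.
\end{itemize}

Assume them for the moment. We use (C) as in the cut criterion of \cite{kn}.
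Let $\phi$ be even, with $\phi'/\chi'$ positive and nonincreasing on
$(0,\infty)$. We have $\Delta\phi=\int_0^\infty\phi'(\bar P-P)\,dy$. If
$\bar P-P$ changes sign at $y_*$, then
$\Delta\phi\le(\phi'/\chi')(y_*)\,\Delta\chi$. If it does not change sign, then
$\Delta\phi$ and $\Delta\chi$ have the same sign. In both cases,
\begin{equation}\label{cut}
\Delta\chi\le0\ \Rightarrow\ \Delta\phi\le0,\qquad
\Delta\chi<0\ \Rightarrow\ \Delta\phi<0 .
\end{equation}
This applies to $\phi=-\eta$, $\tanh^2$ and $-\sech^4$, for which
$\chi'/\phi'$ equals respectively
$$
1+\frac{\sinh2y}{2y},\qquad \frac{\cosh^2y+y\coth y}2,\qquad
\frac{\cosh^2y\,(\cosh^2y+y\coth y)}4 .
$$

The key observation is that $\Delta\chi$ cannot vanish where $G>0$. Suppose
that $\Delta\chi=0$. Taking $\phi=\tanh^2$ gives
$\bar Q(t_1)\ge Q(t_1)=t_1/L$, that is, $K'(q_{EA})\ge0$. By (B), $K'$ is
concave, and $K'(\bar q)=0$, so $K(q_{EA})\ge0$. Taking $\phi=-\eta$ gives
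$\Delta\eta\ge0$. Thus $S\ge\bar S$ by (\ref{dS}). But then (\ref{dchi}) and
(A) give $-\Delta\chi\ge2G>0$, a contradiction.

To find the sign of $\Delta\chi$, consider $G$ along the curve
$(\lambda^2\beta,\lambda B)$, $0<\lambda\le1$. Wherever $G>0$ on this curve,
$$
\lambda\frac{dG}{d\lambda}=L(\omega-\bar q^{\,2})-B(M-\bar M)=-\Delta\chi\ne0,
$$
with all quantities evaluated at the current point. Let $(\lambda_0,1]$ be the
largest interval ending at $1$ on which $G>0$. Then $G\to0$ as
$\lambda\downarrow\lambda_0$. This holds also if $\lambda_0=0$, since then both
$\bar\alpha$ and $\bar\alpha_P$ tend to $\ln2$. The continuous function
$dG/d\lambda$ has no zero on the interval and is positive somewhere, so it is
positive at $\lambda=1$. Hence $\Delta\chi<0$.

The strict form of (\ref{cut}) now gives
$$
\Delta\eta>0,\qquad \bar Q(t_1)>\frac{t_1}L,\qquad
\bar Q'(t_1)<Q'(t_1)\le\frac1L .
$$
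The last two statements say that $K'(q_{EA})>0$ and $K''(q_{EA})<0$. Moreover
$K''$ is strictly decreasing, $K'(\bar q)=0$, and $K'(1)<0$ because $\bar Q<1$.
So $q_*$ and $q^*$ exist and are unique, $q_*<q_{EA}<q^*$, and $K$ increases
strictly on $[\bar q,q^*]$. With (\ref{dS}) this proves (\ref{locate}). Then
$U-\bar U=F-\bar F+T(S-\bar S)>0$, which with (A) gives (\ref{main}). Finally,
(\ref{dchi}) shows that $L(\omega-\bar q^{\,2})>B(M-\bar M)\ge0$, which is
(\ref{overlap}).

\medskip
It remains to prove (A), (B) and (C). All three rely on the inequality
\begin{equation}\label{Bt}
B\le t_0 .
\end{equation}
Bounds of this kind appear in \cite[Proposition 5.3]{lop1} and
\cite[Section 5]{lop2}; we give a short proof. There is nothing to prove if
$h=0$. If $h>0$, Theorem 1.1 of \cite{lop2} states that the support of the
Parisi measure is an interval. This is the only place where we use that
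theorem. It implies that $Q(t)=t/L$ on $[t_0,t_1]$, so $Q'(t_0)=1/L$. With
$\varphi=f'(t_0,\cdot)$ and $Y=Y_{t_0}$, we thus have
\begin{equation}\label{marg}
\E\varphi(Y)^2=t_0\,\E\varphi'(Y)^2 .
\end{equation}

Suppose that $c=B/t_0>1$. The density $p$ of $|Y|$ is proportional to
$e^{-y^2/2t_0}\cosh cy$. By (\ref{shape}), the function
$$
\frac{\varphi(y)\cosh cy}y=\frac{\varphi(y)}{\tanh y}\cdot\frac{\sinh y}y
\cdot\frac{\cosh cy}{\cosh y}
$$
is nondecreasing for $y>0$. Hence
$r\int_r^\infty\varphi p\,dy\ge t_0\varphi(r)p(r)$ for all $r>0$. We multiply
by $-\varphi''(r)\ge0$ and integrate. Since
$\varphi(y)-y\varphi'(y)=-\int_0^yr\varphi''(r)\,dr$, the result is
$$
\E\big[\varphi(\varphi-Y\varphi')\big]\ge-t_0\,\E[\varphi\varphi''],
$$
all functions being evaluated at $Y$. Gaussian integration by parts now gives
$$
t_0\,\E\varphi'^2=\E[(Y-B)\varphi\varphi']-t_0\,\E[\varphi\varphi'']
\le\E\varphi^2-B\,\E[\varphi\varphi'] .
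$$
The function $\varphi\varphi'$ is odd and positive on $(0,\infty)$, and $B>0$,
so $\E[\varphi\varphi']>0$. This contradicts (\ref{marg}) and proves
(\ref{Bt}).

\medskip
We turn to (A). We first compare $\nu$ with the Dirac mass at its mean
$t_a=\int t\,d\nu$, whose order parameter and solution we call $x_a$ and $f_a$.
The function $\Lambda(t)=\int_0^t(x-x_a)\,ds$ is positive on $(t_0,t_1)$ and
zero elsewhere. Let $f_\theta$ and $X^\theta$ correspond to
$x_a+\theta(x-x_a)$. Integrating (\ref{var}) by parts in $t$, we find
$$
f_a(t_0,y)-f(t_0,y)=\frac12\int_0^1d\theta\int_{t_0}^{t_1}\Lambda(t)\,
\E\big[f_\theta''(t,X^\theta_t)^2\,\big|\,X^\theta_{t_0}=y\big]\,dt .
$$
The right side is even and positive, and tends to $0$ as $|y|\to\infty$. It is
nonincreasing in $|y|$, because $f_\theta''$ is and because $|X^\theta_t|$
increases stochastically with $|y|$. (Monotonicity in $|y|$ is propagated in a
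similar way in \cite{ac}.) So $\zeta_0=f'(t_0,\cdot)-f'_a(t_0,\cdot)$ is odd,
nonnegative on $(0,\infty)$, and not identically zero.

On $[0,t_0]$ both $f$ and $f_a$ solve the backward heat equation. Thus
$\zeta=f'(0,\cdot)-f'_a(0,\cdot)$ is given by
$$
\zeta(y)=\sqrt{\frac2{\pi t_0}}\;e^{-y^2/2t_0}\int_0^\infty\zeta_0(z)\,
e^{-z^2/2t_0}\sinh\frac{yz}{t_0}\,dz .
$$
Since $\sinh(yz/t_0)/y$ increases with $y>0$, we obtain, using (\ref{Bt}),
$$
\zeta(B)>0,\qquad
\frac{\zeta'(B)}{\zeta(B)}\ge\frac1B-\frac B{t_0}\ge\frac1B-1 .
$$
Let $M_0(t)=\E\tanh Y_t$, so that $M_0'=-u<0$ and $\bar M=M_0(\bar t)$. Then
$\zeta(B)=M-M_0(t_a)$. Also $f_a''(0,B)=1-\psi(t_a)$, while
$f''(0,B)=1-t_a/L$ by (\ref{curv}). The two inequalities become
\begin{equation}\label{two}
M>M_0(t_a),\qquad
\frac{t_a}L-\psi(t_a)\le\Big(1-\frac1B\Big)\big(M-M_0(t_a)\big).
\end{equation}

Suppose that $M\le\bar M$. The first inequality in (\ref{two}) forces
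$t_a>\bar t$. The left side of the second is then positive, so $B>1$. One has
$g(1)=0.26\ldots>1/4$ and $g(2)=0.79\ldots>1/2$. Treating the cases $B\le2$ and
$B>2$ separately, we get
$$
\E g(Y_t)\ge\frac12\,g(B)>\frac14\Big(1-\frac1B\Big).
$$
On the other hand, if $p_t$ is the density of $Y_t$, then
$$
t\,u(t)=\frac t2\int_{\mathbb R}p_t'(y)\sech^2y\,dy\le t\sup p_t'
=\frac1{\sqrt{2\pi e}}<\frac14 .
$$
By (\ref{lg}), it follows that $\psi-t\psi'>(1-1/B)\,t\,u$. Therefore
\begin{align*}
\frac{t_a}L-\psi(t_a)=t_a\int_{\bar t}^{t_a}\frac{\psi-t\psi'}{t^2}\,dt
&>\Big(1-\frac1B\Big)\int_{\bar t}^{t_a}u\,dt\\
&=\Big(1-\frac1B\Big)\big(\bar M-M_0(t_a)\big).
\end{align*}
As $\bar M\ge M$, this contradicts (\ref{two}), and (A) is proved.

\medskip
For (B) and (C) we study a whole family of replica symmetric local fields. For
$r>0$ with $r\ge B$, let $X^r$ start at $B$, with drift $0$ until time $r$ and
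drift $\tanh y$ afterwards. In particular $\bar X=X^{\bar t}$, and
$\bar t\ge B$ by (\ref{Bt}). For $t\ge r$, let $P^r_t$ be the distribution
function of $|X^r_t|$. As in \cite[Proposition 5.4]{lop1}, we write its density
as $w_t(y)\cosh y$. The even function $w_t$ solves
$$
\partial_tw=\frac12w''-\frac12w,\qquad
w_r(y)=\mathrm{const}\cdot e^{-y^2/2r}\,\frac{\cosh cy}{\cosh y},\qquad
c=\frac Br\le1 .
$$

We have $\cosh cy/\cosh y=\E e^{-y^2\vartheta/2}$, where $\vartheta$ is the
exit time from $(-1,1)$ of a Brownian motion started at $c$, and
$\E\vartheta=1-c^2$. So $w_r$ is a mixture of the Gaussians $e^{-ay^2/2}$, in
which the mean of $a$ is at most $1+1/r$. In a time $s$, the heat flow replaces
$a$ by $a/(1+as)$ and multiplies the weight by $(1+as)^{-1/2}$. Thus $w_t$ is
again such a mixture, and the mean of $a$ has not increased. Now
$-w_t'(y)/(y\,w_t(y))$ is the mean of $a$ after a further reweighting by
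$e^{-ay^2/2}$. It is therefore positive and nonincreasing in $y>0$. It follows
that
\begin{equation}\label{V}
V_t(y)=-\frac{w_t'(y)}{w_t(y)\sinh y\cosh y}\quad
\text{is nonincreasing in $y>0$,}\quad 0<V_t\le1+\frac1r .
\end{equation}

Fact (B) follows at once, by an argument close to
\cite[Proposition 5.5]{lop1}. For $r=\bar t$ we have
$\bar Q'(t)=\int_0^\infty w_t\sech^3y\,dy$. Since $w_t$ and $\sech^3$ both
decrease,
$$
\bar Q''(t)=-\frac12\int_0^\infty
\big(w_t'\,(\sech^3)'+w_t\sech^3\big)\,dy<0 .
$$

\medskip
For (C), let $k_s$ be the semigroup of the diffusion on $(0,\infty)$ with
generator $\mathcal A=\frac12\partial_y^2-\tanh y\,\partial_y$, killed at $0$.
If a process has drift $\tanh y$, the distribution function of its modulus
solves $\partial_tP=\mathcal AP$ and vanishes at $0$. It therefore evolves by
$k_s$. By the theorem of Karlin and McGregor \cite{km}, the positive kernel of
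$k_s$ satisfies
$$
k_s(y_1,z_1)\,k_s(y_2,z_2)\ge k_s(y_1,z_2)\,k_s(y_2,z_1)
\qquad(y_1<y_2,\ z_1<z_2).
$$
If $\phi$ changes sign from $+$ to $-$ at $z_*$, this inequality shows that
$k_s\phi(y)/k_s(y,z_*)$ is nonincreasing in $y$. Hence $k_s$ preserves the
relation $\succ$. Applying the same remark to $\phi-\mathrm{const}\cdot D$, we
see that if $D>0$ and $\phi/D$ is nonincreasing, then $k_s\phi/k_sD$ is
nonincreasing too.

We need to know how $P^r_t$ depends on $r$. Put $A_t=w_t\sinh y$, which is
$\tanh y$ times the density of $|X^r_t|$. We have $P^r_t=k_{t-r}P^r_r$, and
$P^r_r$ solves the heat equation as a function of $r$. So
$$
D_t\equiv\partial_rP^r_t
=k_{t-r}\big(\tfrac12\partial_y^2-\mathcal A\big)P^r_r=k_{t-r}A_r>0 .
$$
A direct computation gives $\partial_tA=\mathcal AA+VA$. Iterating Duhamel's
formula, we get $A_t=\sum_{n\ge0}A^{(n)}_t$, where
$$
A^{(0)}_t=D_t,\qquad
A^{(n+1)}_t=\int_r^tk_{t-s}\big(V_sA^{(n)}_s\big)\,ds .
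$$
Recall (\ref{V}) and that $D_t=k_{t-s}D_s$. By induction, each ratio
$A^{(n)}_t/D_t$ is nonincreasing in $y$ and lies between $0$ and
$(1+1/r)^n(t-r)^n/n!$. Summing over $n$, we find that
\begin{equation}\label{R}
R_t(r,y)=\frac{A_t(y)}{D_t(y)}\quad\text{is nonincreasing in $y$,}\qquad
1\le R_t(r,y)\le e^{(1+1/r)(t-r)} .
\end{equation}

Fix $r_0>0$ with $r_0\ge B$, and put $\kappa=1+1/r_0$. For $r_0\le r\le t$ and
$0<p<1$, let $y_t(r,p)$ be the $p$-quantile of $P^r_t$. It increases with $p$,
and
\begin{equation}\label{quant}
\partial_ry_t=-\frac{\tanh y_t}{R_t(r,y_t)}<0 .
\end{equation}
Let $P$ be a distribution function with positive density, such that
$P^{r_0}_t\le P\le P^t_t$. We attach to each $p$ the label
$\ell(p)\in[r_0,t]$ for which the $p$-quantile of $P$ is $y_t(\ell(p),p)$. Then
$P(y)-P^r_t(y)$ has the sign of $\ell(P(y))-r$. So $\ell$ is nonincreasing if
and only if $P\succ P^r_t$ for all $r\in[r_0,t]$. When this holds, we say that
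$P$ is ordered at time $t$.

We claim that the following two operations, performed in turn, take a law that
is ordered at time $t$ to one that is ordered at time $t'=t+\varepsilon\le t_1$.

The first operation is to run the diffusion with drift $\tanh y$ for a time
$\varepsilon$. It replaces $P$ by $k_\varepsilon P$ and $P^r_t$ by $P^r_{t'}$.
Since $k_\varepsilon$ preserves both $\le$ and $\succ$, the new law is ordered
at time $t'$, with labels in $[r_0,t]$.

The second operation is to move every point by the flow
\begin{equation}\label{flow}
\frac{dy}{ds}=-e^{-\kappa\varepsilon}\,\gamma(s,y)\tanh y,\qquad
\gamma(s,y)=1-x(s)\frac{f'(s,y)}{\tanh y},\qquad t\le s\le t' .
\end{equation}
By (\ref{shape}), $\gamma$ takes values in $[0,1]$ and is nonincreasing in
$y>0$. The flow is odd and preserves the order of points, so it carries
quantiles to quantiles. By (\ref{quant}), the labels relative to the family at
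time $t'$ move according to
$$
\frac{d\ell}{ds}=e^{-\kappa\varepsilon}\,\gamma\big(s,y_{t'}(\ell,p)\big)\,
R_{t'}\big(\ell,y_{t'}(\ell,p)\big).
$$
By (\ref{R}), this speed is nonnegative, and it is at most $1$ when
$t\le\ell\le t'$. So the labels stay in $[r_0,t']$. For fixed $\ell$ the speed
is nonincreasing in $p$, again by (\ref{R}). The comparison theorem for
ordinary differential equations applies, because in the variable
$y_{t'}(\ell,p)$ the equation is (\ref{flow}), which is Lipschitz. It shows that
$\ell$ remains nonincreasing in $p$. This proves the claim.

Now start at time $r_0<t_1$ from the law of $|Y_{r_0}|$, which is ordered, with
constant label $r_0$. Apply the two operations $n$ times, with
$\varepsilon=(t_1-r_0)/n$. The resulting distribution function $P_n$ satisfies
$P_n\succ P^r_{t_1}$ for all $r\in[r_0,t_1]$.

Use the same Brownian motion $W$ for every $n$. One step that starts from the
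point $y$ at time $t$ has the increment
$$
W_{t+\varepsilon}-W_t+\int_t^{t+\varepsilon}x(s)f'(s,y)\,ds
+O\big(\varepsilon(\varepsilon+o_\varepsilon)\big),
$$
where $o_\varepsilon$ is the modulus of continuity of $W$ at scale
$\varepsilon$. Here we used that all drifts are bounded and uniformly Lipschitz
in $y$. The diffusion with drift $xf'$ has an increment of the same form. By
Gronwall's lemma, the scheme converges almost surely to the diffusion with drift
$0$ before $r_0$ and drift $xf'$ afterwards. The relation $\succ$ is preserved
under pointwise limits, so it holds for the modulus of this diffusion at time
$t_1$.

If $t_0>0$, we take $r_0=t_0$, which is allowed by (\ref{Bt}). The limiting
diffusion is then $X$, and the choice $r=\bar t\in[t_0,t_1]$ gives (C). If
$t_0=0$, then $B=0$. In this case we take $r=\bar t>0$ and let
$r_0\downarrow0$, which again gives (C).

Facts (A), (B) and (C) are now established, and with them the inequalities
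(\ref{main})--(\ref{locate}) at every point below the Almeida-Thouless line.

\end{document}
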